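\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Worst-case Redundancy of Binary Codes with $m$ Code Trees and Logarithmic Delay: $1/m$ for Large $m$, and $m^{-2+o(1)}$ for Fixed $p_{\max}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Yamamoto and Honda conjectured that binary AIFV-$m$ codes, which have $m$ code trees and at most $m$ bits of decoding delay, have worst-case redundancy $1/m$. This is true for $m\le5$, but a counterexample has been reported for $m=12$. We consider memoryless sources on finite alphabets and drop the AIFV-$m$ restrictions on the form of the trees. For every sufficiently large $m$, we prove that the worst-case redundancy of optimal binary codes with $m$ code trees is exactly $1/m$, and that $O(\log m)$ bits of decoding delay suffice. Moreover, if the largest symbol probability $p_{\max}$ is fixed anywhere in $(0,1)$, the worst-case redundancy is $m^{-2+o(1)}$ with the same delay. Huffman codes need blocks of $m^{2-o(1)}$ symbols to give this guarantee. Neither the upper bounds nor the delay depend on the alphabet size.
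\end{abstract}

\section{Introduction}
The redundancy of a Huffman code \cite{huffman}, that is, the excess of its average length over the entropy, can be arbitrarily close to one bit. The classical remedy is to encode blocks of $n$ symbols. This guarantees redundancy at most $1/n$ per symbol, but needs $K^n$ codewords for an alphabet $\X$ of size $K$. Almost Instantaneous Fixed-to-Variable length (AIFV) codes \cite{yth} offer another remedy. The encoder switches among several code trees, and the decoder may read a few bits beyond the current codeword. With $m$ trees, only $mK$ codewords are stored.

Hu, Yamamoto and Honda \cite{hyh} introduced binary AIFV-$m$ codes, with $m$ trees and at most $m$ bits of delay. They proved that the worst-case redundancy is $1/m$ for $m\le4$ and conjectured the same for all $m$. For two trees, they also determined the worst case for each $p_{\max}\ge1/2$. The case $m=5$ was settled in \cite{fujita}. However, Nakamura, Ueda, Iwata and Yamamoto \cite{nakamura} reported a source that violates the conjectured bound at $m=12$.

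That counterexample concerns the particular rules obeyed by AIFV-$m$ trees. It leaves open the question behind the conjecture: what redundancy can $m$ code trees and a short delay guarantee, whatever the alphabet? The appropriate general class of codes was formalized by Hashimoto and Iwata \cite{hi} and by Sugiura, Kamamoto and Moriya \cite{skm}. AIFV codes are optimal in this class when the delay is two bits \cite{hi2}, and codes with longer delay can be optimized for a given source \cite{sugiura}. To our knowledge, its worst-case redundancy has not been determined for a growing number of trees.

We obtain two results. The first is that, for all sufficiently large $m$, the worst-case redundancy with $m$ trees is exactly $1/m$. Thus the conjectured value is correct for the general class. The delay needed is only $O(\log m)$ bits, and no longer delay improves the value.

The second result shows that $m$ trees are far stronger than the conjecture suggests, unless one symbol has probability close to one. For each fixed $p_{\max}\in(0,1)$, the worst-case redundancy is $m^{-2+o(1)}$. The corresponding quantity for Huffman codes for $\X^n$ has order $1/n$. In this sense, $m$ trees are worth a block length of about $m^2$.

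Several other lines of work relate redundancy to resources. Duda \cite{duda} suggested that the redundancy of asymmetric numeral systems decays quadratically in the number of states. Yamamoto and Iwata \cite{aeds} proved an $O(1/m)$ rate for a given source, for these systems and a generalization of them. Such schemes encode and decode in opposite orders, so they do not provide a bounded decoding delay. Shayevitz, Meron, Feder and Zamir \cite{smfz} studied a delay measured in source symbols, with no limit on the number of states.

Finite-precision arithmetic coding \cite{hv} illustrates the main difficulty. Matching probabilities to relative precision $1/N$ should cost about $1/N^2$ bits, but an interval with two endpoints of this precision has about $N^2$ possible forms. We replace intervals by scattered sets whose measures are written in a residue number system. It turns out that $N^{1+o(1)}$ forms then suffice. This approach was suggested by the extremal set systems of Kane and Tao \cite{kt}, although their results are not used.

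Section \ref{sec:pre} defines the codes and recalls known facts. Section \ref{sec:plan} describes how we assemble codes from parse trees. The main theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Codes with multiple code trees}
A source is memoryless, with a positive distribution $P$ on a finite alphabet $\X$ of size $K\ge2$. We fix a most likely symbol $a$ and write
\[
p=p_{\max}=P(a),\qquad q=1-p.
\]
The base of $\log$ is 2, $h$ is the binary entropy function, and $\lambda$ is the empty string.

A code consists of finitely many code trees $T_s$, one of which is initial. The tree $T_s$ assigns to each $x\in\X$ a codeword $f_s(x)\in\{0,1\}^*$ and the index $\tau_s(x)$ of the next tree. As in \cite{hi,skm}, codewords may be empty, and several symbols may share a node.

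\begin{definition}
A code is \emph{lossless} if, from every starting tree, a source string is determined by its length, its output and the final tree. A code has \emph{decoding delay at most $k$} if the following hold from every starting tree $T_s$.
\begin{enumerate}
\item Every infinite source sequence gives an infinite code sequence.
\item If a source sequence begins with $x$, then no source sequence with a different first symbol gives the same first $|f_s(x)|+k$ bits.
\end{enumerate}
\end{definition}

A code with finite delay is lossless. Indeed, two strings of equal length with the same output and final tree can be given a common infinite continuation, which is then decoded symbol by symbol.

The trees visited form a Markov chain. Let $\pi$ be its limiting time-average distribution, which is stationary. The average length and the redundancy are
\[
L=\sum_s\pi_s\sum_xP(x)|f_s(x)|,\qquad r=L-H(P).
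\]
We define $R_m=\sup_P\inf r$, where the infimum is over lossless codes with at most $m$ trees and the supremum is over all sources on all finite alphabets. Restricting the delay to at most $k$ gives $R_{m,k}\ge R_m$. Restricting the sources to $p_{\max}=p$ gives $R_m(p)$ and $R_{m,k}(p)$.

\subsection{Known inequalities}
\begin{theorem}[{\cite[Theorem 1]{merhav}}]\label{thm:kraft}
For a lossless code, the matrix with $(s,s')$ entry $\sum_{x:\tau_s(x)=s'}2^{-|f_s(x)|}$ has spectral radius at most $1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{gallager}}]\label{thm:gal}
The redundancy of a binary Huffman code is at most $p_{\max}+0.087$.
\end{theorem}

We also use Hoeffding's lemma \cite{hoeffding}: if a random variable $\xi$ lies in an interval of length $d$, then $\ln\mathbb{E}e^\xi\le\mathbb{E}\xi+d^2/8$. Finally, with $\varphi(y)=y-1-\ln y\ge0$, positive numbers $P,Q$ satisfy
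\begin{equation}\label{eq:phi}
P\ln(P/Q)=P\varphi(Q/P)+P-Q.
\end{equation}

\section{Codes built from parse trees}\label{sec:plan}
We identify a binary word $w$ with the interval $[0.w,\,0.w+2^{-|w|})$, called a \emph{cell of depth $|w|$}. For $A\subseteq[0,1)$, let $|A|$ be its Lebesgue measure and let $wA$ be its image under the increasing affine map from $[0,1)$ onto $w$. A \emph{shape of depth $k$} is a nonempty union of cells of depth $k$. Shapes correspond to the modes of \cite{skm}.

A \emph{parse tree} is a finite tree of source strings in which the root $\lambda$ is internal and every internal node $u$ has all the children $ux$, $x\in\X$.

\begin{definition}\label{def:plan}
Let $\F$ be a finite family of shapes of depth $k$. A \emph{plan of depth $k$} for $A\in\F$ consists of a parse tree and, for each leaf $v$, a \emph{piece} $Z_v=w_vA_v\subseteq A$ with $A_v\in\F$, such that:
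\begin{enumerate}
\item the pieces are pairwise disjoint;
\item leaves whose pieces meet a common cell of depth $k$ have the same parent.
\end{enumerate}
Its \emph{length} and \emph{loss} are
\[
E(A)=\sum_{u\ \mathrm{internal}}P(u),\qquad
D(A)=\sum_{v\ \mathrm{leaf}}P(v)\ln\frac{P(v)|A|}{|Z_v|}.
\]
\end{definition}

\begin{example}\upshape
Let $\X=\{a,x\}$ and $\F=\{[0,1)\}$. The leaves $aa$, $ax$, $x$ with the pieces $0$, $10$, $11$ form a plan of depth 2 and length $1+p$.
\end{example}

\begin{theorem}\label{thm:plan}
Given a plan of depth $k$ for each $A\in\F$, there is a code with one tree for each internal node of each plan, decoding delay at most $k$, and
\[
r\le(\log e)\max_{A\in\F}D(A)/E(A).
\]
\end{theorem}

\begin{proof}
Index the code trees by pairs $(A,u)$, where $u$ is internal in the plan for $A$. On reading $x$, if $ux$ is internal, output $\lambda$ and move to $(A,ux)$. If $v=ux$ is a leaf, output $w_v$ and move to $(A_v,\lambda)$.

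Put $\Omega_{(A,\lambda)}=A$. For $u\ne\lambda$, let $\Omega_{(A,u)}$ be the union of the cells of depth $k$ that meet a piece of a descendant of $u$. By Definition \ref{def:plan}, for each tree index $s$ the sets $f_s(x)\Omega_{\tau_s(x)}$, $x\in\X$, are disjoint nonempty subsets of $\Omega_s$. In particular, a transition with empty output strictly shrinks $\Omega_s$. Hence no cycle has empty output, and infinite inputs give infinite outputs.

Now regard finite unions of cells as closed subsets of $\{0,1\}^{\mathbb N}$. If $w$ is the output after $n$ symbols and $s'$ is the current tree, the nonempty sets $w\Omega_{s'}$ are nested as $n$ grows. Their only common point is the code sequence. It therefore lies in $f_s(x)\Omega_{\tau_s(x)}$, where $x$ is the first symbol. Membership in this set depends on $|f_s(x)|+k$ bits, so the delay is at most $k$.

Write $\nu_A=\pi_{(A,\lambda)}$. Stationarity gives $\pi_{(A,u)}=\nu_AP(u)$, and thus
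\[
\sum_A\nu_AE(A)=1,\qquad \nu_{A'}=\sum_A\nu_A\sum_{v:A_v=A'}P(v).
\]
The leaf distribution of the plan for $A$ has entropy $E(A)H(P)$. Also,
\[
|w_v|+\log P(v)=\log\frac{P(v)|A|}{|Z_v|}+\log|A_v|-\log|A|.
\]
Sum this identity with the weights $\nu_AP(v)$. The last two terms cancel, and we obtain $r=(\log e)\sum_A\nu_AD(A)$.
\end{proof}

\section{Worst-case redundancy of codes with $m$ code trees}\label{sec:main}
There are absolute constants $C$ and $m_0$ for which the next two theorems hold.

\begin{theorem}\label{thm:one}
For $m\ge m_0$, every source has a code with at most $m$ trees, decoding delay at most $C\log m$, and redundancy less than $1/m$.
\end{theorem}

\begin{theorem}\label{thm:two}
For $m\ge m_0$, every source has a code with at most $m$ trees, decoding delay at most $C\log m$, and redundancy at most
\[
\frac{2^{C\sqrt{\log m\log\log m}}}{(1-p_{\max})\,m^2}.
\]
\end{theorem}

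The converse bounds need no restriction on the delay.

\begin{theorem}\label{thm:low}
For all $m\ge1$ and $p\in(0,1)$,
\[
R_m\ge\frac1m,\qquad R_m(p)\ge\frac{1-p}{300\,m^2}.
\]
There is also a source with $p_{\max}=p$ for which, for every $n$, the Huffman code for $\X^n$ has redundancy at least $(1-p)/(300n)$ per symbol.
\end{theorem}

\begin{corollary}
If $m\ge m_0$ and $k\ge C\log m$, then $R_{m,k}=R_m=1/m$. In particular, $R_{m,m}=1/m$ for all sufficiently large $m$.
\end{corollary}

\begin{corollary}
Fix $p\in(0,1)$. As $m\to\infty$ with $k\ge C\log m$, both $R_m(p)$ and $R_{m,k}(p)$ equal $m^{-2+o(1)}$. If Huffman codes for $\X^n$ have worst-case redundancy at most $R_{m,k}(p)$ on sources with $p_{\max}=p$, then $n\ge m^{2-o(1)}$.
\end{corollary}

The last statement compares worst cases. It does not say that the codes with $m$ trees are better for every individual source.

\section{Proofs of Theorems \ref{thm:one}--\ref{thm:low}}\label{sec:proofs}
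The upper bounds rest on three lemmas. Lemma \ref{lem:tile} supplies a small family of tiles. Lemma \ref{lem:general} turns it into a code when $q$ is not too small, and Lemma \ref{lem:run} treats small $q$.

In these lemmas, $m$ is larger than an absolute constant, and all implied constants are absolute. Put
\[
\ell=\lceil\log m\rceil,\qquad b=\bigl\lceil2^{\sqrt{\ell\log\ell}}\bigr\rceil,\qquad\Lambda=2^{4\ell},
\]
and let $B$ be the least power of two that is at least $b\ell^3$. We will use
\begin{equation}\label{eq:par}
b=m^{o(1)},\qquad \ell=b^{o(1)},\qquad \ell^{O(\sqrt{\ell/\log\ell})}=b^{O(1)}.
\end{equation}
Powers of two may have negative exponents. For a power of two $\sigma$, a \emph{strip of scale $\sigma$} is a run of consecutive cells of length $B\sigma$, called \emph{blocks}, that lies in one cell of length at most $\Lambda B\sigma$.

\begin{lemma}\label{lem:tile}
For $2\le N\le m$, there is a family $\G$ of at most $Nb^{O(1)}$ subsets of $[0,1)$ with the following properties.
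\begin{enumerate}
\item Each member is a union of at most $\ell$ intervals and has measure at least $1/(2B\Lambda)$.
\item Suppose that $y_1,\dots,y_M\in[\sigma,3\sigma]$ sum to the length of a strip of scale $\sigma$. Then the strip can be partitioned into \emph{tiles} $w_jG_j$ with $G_j\in\G$, each of diameter at most $3B\sigma$, such that $\bigl||w_jG_j|-y_j\bigr|\le y_j/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct primes $b_1,b_2,\dots$ in $(b/2,b]$ until their product $\Pi=b_1\cdots b_\kappa$ first reaches $Nb^2$. There are enough primes by the prime number theorem. Then $\Pi<Nb^3$ and $\kappa=O(\sqrt{\ell/\log\ell})$. By the Chinese remainder theorem, every $z\in\Pi^{-1}\mathbb Z$ has unique \emph{digits} $d_i(z)\in\{1,\dots,b_i\}$ with
\begin{equation}\label{eq:crt}
z-\sum_{i=1}^{\kappa}\frac{d_i(z)}{b_i}\in\mathbb Z.
\end{equation}
The digit $d_i(z)$ is a bijective function of $\Pi z\bmod b_i$.

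Rescale lengths so that $\sigma=2B$. A block then has length $W=2B^2$. Let the strip have $n$ blocks, and define the groups
\[
I_g=\{j:(g-1)W<y_1+\dots+y_j\le gW\},\qquad1\le g\le n.
\]
Their sizes satisfy $B/4\le M_g\le B$. Split each $I_g$ into parts $I_{g,1},\dots,I_{g,\kappa}$ whose sizes differ by at most one.

\emph{Step 1: Making the digits nearly uniform.}
Let $S_g$ be the sum of the $y_j$ over the first $g$ groups, rounded down to a multiple of $1/\Pi$. Then $S_0=0$, $S_n=nW$, and
\begin{equation}\label{eq:S}
-6B-1\le S_g-gW\le0.
\end{equation}
For each $j\in I_g$ except the last, put $z_j=(\lfloor\Pi y_j\rfloor+\xi_j)/\Pi$, with the $\xi_j$ independent and uniform on $\{1,\dots,b^2\}$. Choose the last $z_j$ so that the group sums to $S_g-S_{g-1}$. For every $j$,
\begin{equation}\label{eq:z}
|z_j-y_j|\le Bb^2/\Pi\le B/N\le y_j/N,\qquad 3B/2\le z_j\le7B.
\end{equation}

Let $\theta=M_g/b_i\ge\ell^3/4$, and let $\mu_{g,i}$ be the largest even integer not exceeding $(1-\frac1{2\kappa})\theta$. We claim that the $\xi_j$ can be chosen so that, for all $i$ and $1\le d\le b_i$,
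\begin{equation}\label{eq:count}
\#\{j\in I_g\setminus I_{g,i}:d_i(z_j)=d\}\le\mu_{g,i}<\#\{j\in I_g:d_i(z_j)=d\}.
\end{equation}
Apart from the last index, which changes a count by at most one, the events $d_i(z_j)=d$ are independent and have probability $(1+O(1/b))/b_i$. The two counts thus have means $(1-1/\kappa)\theta+o(\theta/\kappa)$ and $\theta+o(\theta/\kappa)$. By the Chernoff bound, each inequality fails with probability $\exp(-\Omega(\theta/\kappa^2))=\exp(-\Omega(\ell^2))$. There are at most $2\kappa b$ inequalities for a group, so a suitable choice exists. We fix one separately for each group.

\emph{Step 2: Slots.}
Divide block $g$, in a fixed order, into the following intervals:
\begin{itemize}
\item for each level $i$ and each $1\le d\le b_i$, exactly $\mu_{g,i}$ \emph{slots} of length $d/b_i$;
\item for each level $i$, a \emph{side segment} of length $B$;
\item a \emph{main segment}, which is the rest of the block.
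\end{itemize}
This layout is determined by $M_g$. The slots of level $i$ have total length $\mu_{g,i}(b_i+1)/2$, an integer not exceeding $B$. Hence all segments have integer endpoints, and the main segment has length at least $W-2\kappa B\ge B^2$.

Give each slot of level $i$ and length $d/b_i$ to a different $j\in I_g$ with $d_i(z_j)=d$, serving the indices outside $I_{g,i}$ first. By \eqref{eq:count}, all slots are used, all indices outside $I_{g,i}$ are served, and some index is not served. Call the unserved indices \emph{exceptional at level $i$}. Each index is exceptional at no more than one level.

\emph{Step 3: Segments.}
Concatenate the side segments of level $i$ into a lane of length $nB$. In increasing order of $j$, each index exceptional at level $i$ takes the next $d_i(z_j)/b_i$ units of this lane. The last such index of group $g$ also takes the nonnegative integer amount that brings the used length into $(gB-1,gB]$. This is possible because the used length before this addition is at most $(g-1)B+M_g\le gB$. Each portion taken by group $g$ is shorter than $B+1$ and lies in blocks $g-1$ and $g$.

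The lane is used up exactly. Indeed, $\sum_jz_j$ is an integer, so \eqref{eq:crt} and the coprimality of the $b_i$ show that $\sum_jd_i(z_j)/b_i$ is an integer for each $i$. The slots account for an integer part of this sum. The final used length is therefore an integer in $(nB-1,nB]$.

At this point, index $j$ has received a length that is congruent to $z_j$ modulo 1 and is less than $\kappa+B+1<z_j$. Its deficit is a positive integer not exceeding $7B$. As everything else has been used, the deficits sum to the total length of the main segments. Concatenate these segments and pay the deficits in increasing order of $j$. After group $g$, the used length minus the length of the first $g$ main segments equals
\[
S_g-gW+\sum_i\bigl(gB-\text{length of lane $i$ used by groups $1,\dots,g$}\bigr).
\]
By \eqref{eq:S}, this lies in $[-6B-1,\kappa]$. So an index of group $g$ is paid from at most two main segments, both within blocks $g-1,g,g+1$.

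We have partitioned the strip into tiles of measures $z_j$. Each consists of slots and at most four further intervals, with at most $\kappa+3\le\ell$ intervals in all. A tile of group $g$ lies in the \emph{window} formed by those of the blocks $g-1,g,g+1$ that exist.

\emph{Step 4: Counting the tiles.}
Let $w$ be the smallest cell containing the window, and write the tile as $wG$. Let $\G$ consist of all $G$ that can arise in this way, for any strip and any $y_j$. The cell $w$ has $2^t\le\Lambda$ blocks, which gives the bound on $|G|$.

If $t>0$, the window meets both halves of $w$. Hence there are $O(\ell)$ possibilities for the positions of the window and of block $g$ relative to $w$. There are at most $B(\kappa+1)$ possibilities for $M_g$ and the exceptional level. The further intervals have endpoints in $[0,3W]$, measured from the left end of the window. These are integers or multiples of $1/b_i$ for the exceptional level $i$, which gives $b^{O(1)}$ possibilities. Finally, each level has at most $B$ slots. By \eqref{eq:par}, the number of choices of slots is at most
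\[
B^\kappa\le(b/2)^\kappa(4\ell^3)^\kappa\le\Pi\,b^{O(1)}=Nb^{O(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:general}
There is an absolute constant $c_0$ such that, if $qm\ge b^{c_0}$, the source has a code with at most $m$ trees, delay at most $25\ell$, and redundancy at most $b^{2c_0}/(qm^2)$.
\end{lemma}

\begin{proof}
Let $N=\lfloor qm/b^{c_0-1}\rfloor$, where $c_0\ge1$ is chosen below. Then $b\le N\le m$. Take $\G$ from Lemma \ref{lem:tile}. For $G\in\G$, let $G^\circ$ be the union of the cells of depth $10\ell$ contained in $G$. It is a union of at most $\ell$ intervals, and
\[
|G\setminus G^\circ|\le2\ell\,2^{-10\ell}\le m^{-2}|G|.
\]
Let $\F$ consist of $[0,1)$ and all the $G^\circ$. Put $k=25\ell$ and $\eta=1/\Lambda$. We construct a plan of depth $k$ for each $A\in\F$.

\emph{Step 1: The construction.}
Reserve a cell $Y\subset A$ of depth $12\ell$, so that $|Y|\le m^{-2}|A|$. We proceed in rounds, keeping a set of \emph{live} strings and a free region $U_t$. Initially only $\lambda$ is live, and $U_1=A\setminus Y$. Let $\alpha_t$ be $|U_t|$ divided by the total probability of the live strings. Round $t$ consists of four operations.

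(a) As in Tunstall parsing \cite{tunstall}, start from the live strings and repeatedly replace any string of probability above $b^{-t}$ by its children. Call the resulting strings \emph{candidates}. A candidate $v$ has \emph{demand} $\alpha_tP(v)$. Its \emph{scale} is the power of two $\sigma$ with $\sigma\le\alpha_tP(v)<2\sigma$. It is \emph{large} if $P(v)\ge\eta$, and \emph{small} otherwise.

(b) Classify large candidates by scale, and small candidates by parent and scale. Cut $U_t$ from left to right into one \emph{zone} for each class, with measure equal to the total demand of the class. Make the zones of the small children of each parent $u$ consecutive, and call their union $V_u$.

(c) Consider a class of scale $\sigma$ whose zone $V$ consists of $\iota$ intervals. Take the maximal runs of cells of length $B\sigma$ inside $V$, and cut them at the multiples of $\Lambda B\sigma$. This gives at most $2\iota+|V|/(\Lambda B\sigma)$ strips. The rest of $V$ consists of at most $2\iota$ intervals, of total length at most $2\iota B\sigma$.

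To each strip in turn, assign unused candidates of the class until its length exceeds their total demand by less than $3\sigma$. There are enough candidates, since the class has total demand $|V|$. The remaining excess lies in $(\sigma,3\sigma)$, and we treat it as a dummy demand. Apply Lemma \ref{lem:tile}. A candidate that receives the tile $wG$ is \emph{placed}: it becomes a leaf with the piece $wG^\circ$.

The \emph{leftover} of $V$ is the part outside the strips together with the dummy tiles. The unplaced demand of the class equals the measure outside the strips plus the dummy demands. Therefore the measure of the leftover is within a factor $1\pm1/N$ of the unplaced demand, and
\begin{equation}\label{eq:left}
\text{unplaced demand}\le3\iota B\sigma+\eta|V|.
\end{equation}

(d) The unplaced large candidates are the live strings of the next round. The leftovers of the zones of large candidates form $U_{t+1}$. The unplaced small candidates become leaves, and are said to be \emph{abandoned}. We also abandon, and no longer count as placed, any small child of $u$ whose tile meets a cell of depth $k$ not contained in $V_u$.

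The process stops when no string is live. Once $b^{-t}<\eta$ there is no large candidate, so the number of rounds is $O(\sqrt{\ell/\log\ell})$. By (c), $\alpha_{t+1}/\alpha_t$ lies within $1\pm1/N$. Thus
\begin{equation}\label{eq:alpha}
\alpha_t=(1+O(\ell/N))|A|,\qquad\text{and in particular}\quad |A|/2\le\alpha_t\le2|A|.
\end{equation}

\emph{Step 2: The number of trees.}
A class of large candidates has $\sigma>\alpha_t\eta/2$ and $|V|\le\alpha_t$, so $\eta|V|<2\sigma$. It therefore has at most $3\iota$ strips, and its leftover has at most $4\ell\iota$ intervals. By \eqref{eq:left}, at most $4B\iota$ of its candidates are unplaced.

There are at most $4\ell+2$ such classes in a round. If $U_t$ has $n_t$ intervals, it follows that
\[
n_1\le\ell+1,\qquad n_{t+1}\le4\ell(n_t+4\ell+2),
\]
and that at most $4B(n_t+4\ell+2)$ strings remain live. By \eqref{eq:par}, both quantities are $b^{O(1)}$ in every round.

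A string $v$ that is live at the start of round $t$ has $P(v)\le b^{1-t}$. So each internal node $vu$ created from it in that round has $P(u)>1/b$. Symbols other than $a$ have probability at most $1/2$, so $u$ contains fewer than $\log b$ of them. The probabilities of all strings with exactly $j$ such symbols sum to $\sum_n\binom njp^{n-j}q^j=1/q$. Hence there are at most $b\lceil\log b\rceil/q$ choices of $u$.

Each plan thus has $b^{O(1)}/q$ internal nodes, and all plans together have $Nb^{O(1)}/q$. This exponent does not depend on $c_0$. We choose $c_0$ so that the total is at most $m$.

\emph{Step 3: The abandoned leaves.}
Fix a round $t$, and let $V_u$ consist of $\iota_u$ intervals. Then $\sum_u\iota_u\le n_t+m\le2m$. Each zone in $V_u$ has at most $\iota_u$ intervals, and the scales of these zones are distinct powers of two below $\alpha_t\eta$. By \eqref{eq:left}, the unplaced demand in $V_u$ is at most $6\iota_uB\alpha_t\eta+\eta|V_u|$.

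Next, $2^{-k}\le\alpha_t\eta$, and a tile in $V_u$ has diameter at most $3B\alpha_t\eta$. A tile abandoned in (d) therefore lies within distance $4B\alpha_t\eta$ of one of the $2\iota_u$ endpoints of $V_u$. These tiles have total measure, and hence total demand, $O(\iota_uB\alpha_t\eta)$. Dividing by $\alpha_t$ and summing over parents and rounds, we find that the abandoned leaves have total probability
\begin{equation}\label{eq:beta}
\beta=O(\ell mB\eta)\le m^{-2}.
\end{equation}

For an internal node $u$, let $\beta_u$ be the probability of its abandoned children. Since $\sum_u(\beta_u+1/m)\le2$, Kraft's inequality gives disjoint cells $Y_u\subseteq Y$ with $|Y_u|\ge|Y|(\beta_u+1/m)/4$. Their depths are at most $k$. By Kraft's inequality again, the abandoned children $v$ of $u$ can be given disjoint cells $Z_v\subseteq Y_u$ with
\begin{equation}\label{eq:crude}
|Z_v|\ge|Y|P(v)/8.
\end{equation}
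For these leaves we take $A_v=[0,1)$.

All leaves now have pieces, and the pieces are disjoint. The piece $wG^\circ$ of a large leaf has $2^{-|w|}\ge\alpha_t\eta/2\ge2^{-14\ell-2}$, so it is a union of cells of depth $k$. A cell of depth $k$ that meets the piece of a small child of $u$ lies in $V_u$ or in $Y_u$. These sets meet only pieces of children of $u$. Hence we have a plan of depth $k$.

\emph{Step 4: The loss.}
Put $Q(v)=|Z_v|/|A|$. By \eqref{eq:phi},
\[
D(A)\le\sum_{v\ \mathrm{placed}}P(v)\varphi\!\left(\frac{Q(v)}{P(v)}\right)+\Bigl(1-\sum_{v\ \mathrm{placed}}Q(v)\Bigr)+\sum_{v\ \mathrm{abandoned}}P(v)\ln\frac{P(v)}{Q(v)}.
\]
For placed leaves, \eqref{eq:alpha} gives $Q(v)/P(v)=1+O(\ell/N)$. So the first term is $O(\ell^2/N^2)$.

The second term is the fraction of $A$ not covered by pieces of placed leaves. The uncovered part consists of $Y$, the trimmed sets $w(G\setminus G^\circ)$, and the leftovers and abandoned tiles in the sets $V_u$. The latter two have measure $O(\beta|A|)$. So this term is $O(m^{-2})$.

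The third term is $O(\ell m^{-2})$ by \eqref{eq:beta} and \eqref{eq:crude}. Altogether, $D(A)=O(\ell^2/N^2)$.

Finally, $a^i$ is internal whenever $p^i>1/b$, so $E(A)\ge(1-1/b)/q$. Theorem \ref{thm:plan} gives $r=O(q\ell^2/N^2)\le b^{2c_0}/(qm^2)$.
\end{proof}

When $q$ is close to $1/m$, a factor $b^{O(1)}$ is too much to lose. For this range we use run-length parsing, as in Golomb coding \cite{golomb}, and keep track of constants.

\begin{lemma}\label{lem:run}
If $q\le m^{-3/4}$, the source has a code with at most $m$ trees, delay $O(\ell)$, and redundancy less than $1/m$.
\end{lemma}

\begin{proof}
The \emph{run tree of order $n$} has the internal nodes $\lambda,a,\dots,a^{n-1}$. Its leaves are $a^n$ and the strings $a^ix$ with $0\le i<n$ and $x\ne a$. A plan on this tree has length $(1-p^n)/q$. We will twice use the inequality between the geometric and logarithmic means,
\begin{equation}\label{eq:mean}
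\sqrt{yy'}\le\frac{y-y'}{\ln y-\ln y'},\qquad y>y'>0.
\end{equation}

\emph{Case 1: $z=p^m\ge1/2$.}
Take $\F=\{[0,1)\}$ and the run tree of order $m$. Give $a^m$ the cell $0$. Give $a^ix$ the cell $1w_iw'_x$, where $w_i$ is the Huffman codeword for the distribution $p^iq/(1-z)$, and $w'_x$ is that for $P(x)/q$. If $K=2$, then $w'_x=\lambda$.

The largest probability of the first distribution is less than twice the smallest, and hence less than $2/m$. The lengths $|w_i|$ differ by at most one, since otherwise exchanging a shallowest leaf with the parent of a deepest leaf would improve the code. So the plan has depth $\ell+2$.

By Theorem \ref{thm:gal}, the two Huffman codes have total redundancy at most $2/m+0.087+1\le1.2$. Thus
\[
(\log e)D\le1-h(z)+1.2(1-z)<\sqrt z\le\frac{1-z}{\ln(1/z)}\le\frac{1-z}{qm}=\frac Em.
\]
The strict inequality holds because $\sqrt z+h(z)-1-1.2(1-z)$ is concave, positive at $1/2$, and zero at $1$. Theorem \ref{thm:plan} gives $r<1/m$.

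\emph{Case 2: $p^m<1/2$.}
Here $q>1/(2m)$. Let $n_0\le m$ be the least integer with $p^{n_0}\le1/2$, so that $qn_0=\ln2+O(q)$. Put $\gamma(1)=1$ and $\gamma(N)=3N^2+N+1$ for $N\ge2$. Let $N$ be the largest integer with $n_0\gamma(N)\le m$. Then
\begin{equation}\label{eq:N}
m<n_0(3N^2+7N+5)\le\tfrac{15}2N(N+1)n_0,\qquad\delta:=N^2q=O(q^2m)=o(1).
\end{equation}

Let $\F$ contain $[0,1)$. If $N\ge2$, add the $(3N^2+N)/2$ intervals $[(i-1)/n,i/n)$ with $N<n\le2N$ and $1\le i\le n$, each shrunk to the union of the cells of depth $2\ell$ inside it. Shrinking removes a fraction $O(N/m^2)=O(\delta)$.

Call the numbers $2^{-j}/n$, with $j\in\mathbb Z$ and $N<n\le2N$, \emph{sizes}. Consecutive sizes have ratio at most $1+1/N$. A cell of length $2^{-j}$ holds $n$ pieces, each of measure $(1-O(\delta))2^{-j}/n$. For $N=1$, these pieces are its two halves.

For $A\in\F$, choose a cell $Y\subset A$ with $|A|/4<|Y|\le|A|/2$. Let $n_A$ be the least integer with $z:=p^{n_A}\le|Y|/|A|$, and use the run tree of order $n_A$. We have $n_A\le2n_0$, and $n_A=n_0$ for $A=[0,1)$. So there are at most $n_0\gamma(N)\le m$ trees. The leaf $a^{n_A}$ receives $Y$, and contributes at most zero to the loss. Also,
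\begin{equation}\label{eq:room}
|A\setminus Y|\ge(1-z-q)|A|,\qquad z\le1/2.
\end{equation}

Give each other leaf the demand $y(v)=(1-c\delta)|A|P(v)$, where $c$ is an absolute constant chosen below. We claim that each $y(v)$ can be rounded to a neighboring size $s(v)$ so that
\begin{equation}\label{eq:round}
\sum_vs(v)\le\sum_vy(v),\qquad\sum_vP(v)\ln\frac{y(v)}{s(v)}\le\frac{1-z}{8N(N+1)}+q.
\end{equation}
Consider random rounding with mean $y(v)$. Hoeffding's lemma and \eqref{eq:mean} give
\[
\mathbb E\ln\frac{y(v)}{s(v)}\le\frac{\ln^2(1+1/N)}8\le\frac1{8N(N+1)}.
\]
Now vary the rounding probabilities to minimize the expectation of the second sum in \eqref{eq:round}, subject to the first inequality in expectation. This is a linear program on a cube with one further constraint, so it has an optimum with at most one fractional coordinate. Rounding that demand down adds at most $P(v)\ln2\le q$. This proves \eqref{eq:round}.

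It remains to fit the pieces into $A\setminus Y$. Call a leaf small if $P(v)<q/m$. The small children of each internal node form one batch, and the remaining leaves other than $a^{n_A}$ form one further batch. Within a batch, put the leaves of size $2^{-j}/n$ into cells of length $2^{-j}$, with $n$ leaves to a cell. At most one cell for each size is incompletely filled. If the largest size in the batch is $s^*$, then each cell has length at most $2Ns^*$, and the incomplete cells have total length at most $4N^2s^*$. We have $s^*\le2q|A|/m$ for each of the at most $m$ small batches, and $s^*\le2q|A|$ for the other batch. So the incomplete cells have total length $O(\delta|A|)$.

Cells laid out in decreasing order of length leave no gaps. Use this to pack the cells of each small batch into containers, which are cells of a common length in $[4Nq|A|/m,\,8Nq|A|/m)$. At most one container per batch is incompletely filled. By \eqref{eq:round}, the containers and the cells of the other batch have total length at most
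\[
(1-c\delta)(1-z)|A|+O(\delta|A|),
\]
where the implied constant does not depend on $c$. None is longer than a certain power of two $\omega=O(Nq|A|)$. The cells of length $\omega$ inside $A\setminus Y$ cover all of it except a measure of at most $4\omega$. By \eqref{eq:room}, everything fits if $c$ is large enough.

The cell $Y$, the containers, and the pieces of the other batch are unions of cells of depth $O(\ell)$, because $q$ and $|A|$ are at least $m^{-O(1)}$. Each container holds only pieces of siblings. We thus have a plan of depth $O(\ell)$, and
\[
D(A)\le(1-z)\left(\frac1{8N(N+1)}+O(\delta)\right).
\]
Since $E(A)=(1-z)/q$, Theorem \ref{thm:plan} and \eqref{eq:N} yield
\[
mr\le\frac{15}{16}\cdot\frac{qn_0}{\ln2}+O(q^3m^2)=\frac{15}{16}+O(m^{-1/4})<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
If $q\le m^{-3/4}$, apply Lemma \ref{lem:run}. Otherwise $qm>m^{1/4}\ge b^{c_0}$, and Lemma \ref{lem:general} gives $r\le b^{2c_0}m^{-5/4}<1/m$.
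\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
If $qm\ge b^{c_0}$, apply Lemma \ref{lem:general}. Otherwise $q\le m^{-3/4}$, and Lemma \ref{lem:run} gives $r<1/m<b^{c_0}/(qm^2)$.
\end{proof}

We finish with the converse. Its first part adapts the cycle argument of \cite{hyh} to all lossless codes.

\begin{proof}[Proof of Theorem \ref{thm:low}]
The redundancy is a convex combination of the redundancies of the closed classes of the Markov chain. We may therefore assume that the chain is irreducible. Let $\psi$ be a positive right Perron eigenvector of the matrix in Theorem \ref{thm:kraft}, and put
\[
Q_s(x)=2^{-|f_s(x)|}\psi_{\tau_s(x)}/\psi_s.
\]
Then $\sum_xQ_s(x)\le1$. The stationary mean of $\log(\psi_{\tau_s(x)}/\psi_s)$ is zero, so \eqref{eq:phi} gives
\begin{equation}\label{eq:low}
r=\sum_{s,x}\pi_sP(x)\log\frac{P(x)}{Q_s(x)}\ge(\log e)\sum_{s,x}\pi_sP(x)\,\varphi\!\left(\frac{Q_s(x)}{P(x)}\right).
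\end{equation}

Every $Q_s(x)$ is less than 1, and the product of these numbers around a cycle is $2^{-j}$, where $j$ is the output length of the cycle. So every cycle outputs at least one bit. Any $m$ consecutive transitions contain a cycle, whence $L\ge1/m$. Taking binary sources with $H(P)\to0$ proves $R_m\ge1/m$.

Next, fix $p$ and a large integer $J$. Take one symbol of probability $p$. For $0\le j<2m$, take a group of symbols, each of probability $2^{-J-j/(2m)}$, using the fewest symbols that give the group mass at least $q/(4m)$. For large $J$, these probabilities are at most $p$, and the groups have total mass less than $q$. Divide the remaining mass among symbols of probability at most $p$.

For a fixed $s$, the number $\log Q_s(x)$ takes at most $m$ values modulo 1. Each value is at distance less than $1/(4m)$ from at most one of the $2m$ points $-j/(2m)$ of $\mathbb R/\mathbb Z$. So in at least $m$ groups, of total mass at least $q/4$, every symbol satisfies $|\log(Q_s(x)/P(x))|\ge1/(4m)$. The function $\varphi(e^t)$ increases away from $t=0$ and is at least $t^2/3$ for $|t|\le1$. By \eqref{eq:low},
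\[
r\ge\frac1{\ln2}\cdot\frac q4\cdot\frac13\left(\frac{\ln2}{4m}\right)^2\ge\frac q{300m^2}.
\]

Finally, take the source just constructed with $m=1$. A Huffman code for $\X^n$ is a code with one tree for $P^n$, so $\log Q$ is an integer. For any fixed $x_2,\dots,x_n$, at least one of the two groups for $x_1$ puts $\log P(x_1\cdots x_n)$ at distance at least $1/4$ from $\mathbb Z$. Such blocks have total probability at least $q/4$. The same calculation gives redundancy at least $q/300$ per block.
\end{proof}

\section{Conclusion}\label{sec:con}
For memoryless sources and all sufficiently large $m$, optimal binary codes with $m$ trees have worst-case redundancy exactly $1/m$. For each fixed $p_{\max}$, the worst case is $m^{-2+o(1)}$. Logarithmic decoding delay suffices for both results.

Three questions remain. First, the threshold $m_0$ given by our proof is very large, and we have not computed it. The equality $R_{m,m}=1/m$ holds for $m\le5$ by \cite{hyh,fujita} and Theorem \ref{thm:low}, but the intermediate values of $m$ are not settled here. Second, we do not know whether the factor $m^{o(1)}$ in Theorem \ref{thm:two} can be replaced by a constant. Third, when $p_{\max}$ tends to one together with $m$, the bounds of Theorems \ref{thm:two} and \ref{thm:low} depend differently on $1-p_{\max}$, and the true dependence is open.

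\begin{thebibliography}{99}
\bibitem{huffman} D. A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol. 40, no. 9, 1952.
\bibitem{yth} H. Yamamoto, M. Tsuchihashi, and J. Honda, ``Almost instantaneous fixed-to-variable length codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 12, 2015.
\bibitem{hyh} W. Hu, H. Yamamoto, and J. Honda, ``Worst-case redundancy of optimal binary AIFV codes and their extended codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 8, 2017; arXiv:1607.07247.
\bibitem{fujita} R. Fujita, K. Iwata, and H. Yamamoto, ``On a redundancy of AIFV-$m$ codes for $m=3,5$,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{nakamura} Y. Nakamura, D. Ueda, K. Iwata, and H. Yamamoto, ``A counterexample to the conjecture that the maximum redundancy of the AIFV-$m$ codes is $1/m$ and an improvement,'' IEICE Tech. Rep. IT2020-73, 2021.
\bibitem{hi} K. Hashimoto and K. Iwata, ``Properties of $k$-bit delay decodable codes,'' arXiv:2306.07563.
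\bibitem{skm} R. Sugiura, Y. Kamamoto, and T. Moriya, ``General form of almost instantaneous fixed-to-variable-length codes,'' arXiv:2203.08437.
\bibitem{hi2} K. Hashimoto and K. Iwata, ``The optimality of AIFV codes in the class of 2-bit delay decodable codes,'' arXiv:2306.09671.
\bibitem{sugiura} R. Sugiura, M. Nishino, N. Yasuda, Y. Kamamoto, and T. Moriya, ``Optimal construction of $N$-bit-delay almost instantaneous fixed-to-variable-length codes,'' arXiv:2311.02797.
\bibitem{duda} J. Duda, ``Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding,'' arXiv:1311.2540.
\bibitem{aeds} H. Yamamoto and K. Iwata, ``Asymmetric encoding-decoding schemes for lossless data compression,'' arXiv:2601.10991.
\bibitem{smfz} O. Shayevitz, E. Meron, M. Feder, and R. Zamir, ``Delay and redundancy in lossless source coding,'' arXiv:1012.4225.
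\bibitem{hv} P. G. Howard and J. S. Vitter, ``Arithmetic coding for data compression,'' \emph{Proc. IEEE}, vol. 82, no. 6, 1994.
\bibitem{kt} D. Kane and T. Tao, ``A bound on partitioning clusters,'' arXiv:1702.00912.
\bibitem{merhav} N. Merhav, ``Generalized forms of the Kraft inequality for finite-state encoders,'' arXiv:2601.16594.
\bibitem{gallager} R. G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 6, 1978.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{tunstall} B. P. Tunstall, ``Synthesis of noiseless compression codes,'' Ph.D. dissertation, Georgia Institute of Technology, 1967.
\bibitem{golomb} S. W. Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 3, 1966.
\end{thebibliography}
\end{document}
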